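\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{\Large\bfseries A short proof, and a correction, of false discovery rate control for $e$-value weighted knockoff-assisted variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Biswas and Ramdas \cite{BR26} introduced three knockoff-assisted Benjamini--Hochberg procedures with $e$-value weights. Their main theorem asserts finite-sample control of the false discovery rate (FDR) for the first procedure and asymptotic control for the other two. We prove both asymptotic assertions by one short argument with an explicit error term: the null second-stage statistics are exchanged for independent copies, and the weights are left alone. The finite-sample assertion is false as stated, because the two stages share a variance estimate. We give counterexamples, and show that the asserted bound holds after a small change in how the first stage is studentized. The proofs are self-contained and need neither total positivity nor inverse binomial moments.
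\end{abstract}

\paragraph{Keywords:} Multiple testing; False discovery rate; Knockoffs; $E$-value; Studentization.

\paragraph{MSC (2020):} 62J15; 62J05.

\section{Introduction}

We work in the Gaussian linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N_n(0,\sigma^2I_n),
\end{equation}
where $X$ is a fixed $n\times m$ matrix of rank $m$, $n>2m$, and $\beta$ and $\sigma$ are unknown. Variables are selected by testing $H_j:\beta_j=0$ for $j=1,\dots,m$. Write $\cN=\{j:\beta_j=0\}$, $m_0=|\cN|$ and $\pi_0=m_0/m$. A procedure making $R$ rejections, $V$ of them in $\cN$, has $\FDR=E\{V/(R\vee1)\}$ \cite{BH95}.

Put $\Sigma=X^\top X$. A knockoff matrix \cite{BC15} satisfies $\tilde X^\top\tilde X=\Sigma$ and $X^\top\tilde X=\Sigma-D$, where $D$ is diagonal and both $D$ and $2\Sigma-D$ are positive definite.\footnote{The matrices $\Sigma-D$ and $2\Sigma-D$ are interchanged by a misprint in Section~1 of \cite{BR26}.} Sarkar and Tang \cite{ST22} noticed that
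\[
\hat\beta^{(1)}=(2\Sigma-D)^{-1}(X+\tilde X)^\top Y
\quad\text{and}\quad
\hat\beta^{(2)}=D^{-1}(X-\tilde X)^\top Y
\]
are independent unbiased estimators of $\beta$, and that the second has the diagonal covariance matrix $2\sigma^2D^{-1}$. Let $A_j$ and $B_j$ be their $j$th coordinates, rescaled to have variance $\sigma^2$. Let $Q$ be the residual sum of squares of $Y$ on $(X,\tilde X)$, and put $\nu=n-2m$ and $\hat\sigma^2=Q/\nu$. All procedures below are scale invariant, so we take $\sigma=1$. Then
\begin{equation}\label{eq:basic}
A,B_1,\dots,B_m,Q\ \text{are independent},\qquad Q\sim\chi^2_\nu,\qquad A_j,B_j\sim N(0,1)\quad(j\in\cN).
\end{equation}
The coordinates of $A$ may be dependent. With $\mathcal T_\nu\sim t_\nu$ and $p_\nu(x)=\Pr(|\mathcal T_\nu|>|x|)$, the first-stage and second-stage $p$-values are
\[
P^{(1)}_j=p_\nu(A_j/\hat\sigma),\qquad P^{(2)}_j=p_\nu(B_j/\hat\sigma).
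\]

Biswas and Ramdas \cite{BR26} turn $P^{(1)}$ into $e$-values and use these to weight $P^{(2)}$ in three ways, called Methods~1, 2 and~3. Their Theorem~3.1 asserts that Method~1 has $\FDR\le\pi_0\alpha$, and that Methods~2 and~3 have $\FDR\le\alpha+o(1)$ as $\nu\to\infty$. Their proof adds one $o(1)$ term for each null hypothesis, so we read this limit with $m$ fixed. We also treat growing $m$.

The estimate $\hat\sigma$ above is that of \cite{ST22}, and it provides the conditional independence that \cite{BR26} assumes. The text of \cite{BR26}, however, describes the residuals of $Y$ on $X$ alone. We cover that reading too, and write $\hat\sigma_X^2$ for the sum of squares of those residuals over any divisor $d\in[\nu,n]$.

\medskip
\noindent\textbf{Contributions of the paper.}
\begin{itemize}
\item We prove the assertions about Methods~2 and~3 together, for every calibrator and under both readings of the variance estimate.
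\item We show that the assertion about Method~1 is false under both readings. The theorem of \cite{BR26} therefore cannot be proved exactly as printed.
\item We prove the bound $\pi_0\alpha$ for Method~1 in finite samples after changing the first-stage denominator, and also under the independence used implicitly in \cite{BR26}. For the unchanged method we prove $\pi_0\alpha+o(1)$.
\end{itemize}

Section~2 recalls earlier arguments and the three methods. Section~3 states the corrected theorem, Section~4 gives the counterexamples, and Section~5 discusses scope. The theorem is proved in Appendix~A, and two extensions in Appendix~B.

\section{Review of related methods}

\subsection{General procedures}

A calibrator is a nonincreasing $g:[0,1]\to[0,\infty]$ with $\int_0^1g\le1$. It maps a $p$-value to an $e$-value, that is, a nonnegative variable with mean at most one under the null \cite{VW21}. Ignatiadis, Wang and Ramdas \cite{IWR24} showed that $e$-values independent of the $p$-values can serve as unnormalized weights in the Benjamini--Hochberg (BH) procedure and in the adaptive version of Storey, Taylor and Siegmund \cite{STS04}. Adaptive procedures with normalized weights are analysed in \cite{RBWJ19,BC23} through an inverse binomial inequality.

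For independent $p$-values, the shortest treatment we know is that of Ignatiadis, Wang and Ramdas \cite[Theorem~3.4 and Proposition~4.19]{IWR26}, who build on the leave-one-out weights of Zhao and Zhou \cite{ZZ24}. Our Lemma~\ref{lem:indep} uses the same weights, and our Lemma~\ref{lem:one} is a case of the superuniformity lemma of Blanchard and Roquain \cite{BlR08}. Neither lemma is new, and both are proved in full below. Results of this kind cannot simply be applied conditionally on $\hat\sigma$, since the null $p$-values are then no longer valid.

\subsection{Knockoff-assisted procedures}

Fix $\alpha,\lambda\in(0,1)$ and a calibrator $g$. With the convention $0/0=0$, put
\[
S_j=g(P_j^{(1)}),\qquad W_j=\frac{mS_j}{\sum_kS_k},\qquad I_j=\I(P_j^{(2)}>\lambda).
\]
Algorithms~1--3 of \cite{BR26} are the step-up rules with the following thresholds:
\begin{align*}
\textit{Method 1:}\quad t_j(r)&=\frac{\alpha rS_j}{m},\\
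\textit{Method 2:}\quad t_j(r)&=\min\Big\{\lambda,\ \frac{\alpha r(1-\lambda)S_j}{1+\sum_kI_k}\Big\},\\
\textit{Method 3:}\quad t_j(r)&=\min\Big\{\lambda W_j,\ \frac{\alpha r(1-\lambda)W_j}{\max_kW_k+\sum_kW_kI_k}\Big\}.
\end{align*}
That is, each method computes
\begin{equation}\label{eq:R}
R=\max\big\{r\in\{0,\dots,m\}:\ \#\{k:P_k^{(2)}\le t_k(r)\}\ge r\big\}
\end{equation}
and rejects the $R$ hypotheses with $P_j^{(2)}\le t_j(R)$. Two calibrators are singled out in \cite{BR26}:
\[
g_1(t)=\alpha^{-1/2}\,\I(t\le\sqrt\alpha),\qquad g_2(t)=\alpha^{-1}\big(1-t^{\alpha/(1-\alpha)}\big).
\]
Method~1 with $g_1$ is the Bonferroni--BH procedure of \cite{ST22}, and $g_2$ is the recommended choice.

For Method~1, the argument of \cite{BR26} combines summation by parts, a change of measure for $\hat\sigma$, total positivity results from \cite{ST22} and a covariance inequality. For Methods~2 and~3, it carries a normal approximation through proofs in \cite{BKY06,RBWJ19,BC23}.

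\section{FDR control}

To repair Method~1, add $B_j^2$ to the residual sum of squares when studentizing $A_j$:
\begin{equation}\label{eq:repair}
\hat\sigma_j^2=\frac{Q+B_j^2}{\nu+1},\qquad S_j^\circ=g\big(p_{\nu+1}(A_j/\hat\sigma_j)\big).
\end{equation}
The second stage is unchanged.

\begin{theorem}\label{thm:main}
Assume the model \eqref{eq:model}, or just \eqref{eq:basic}. Let $g$ be any calibrator and put $\Delta=m_0\sqrt{8/\nu}$.
\begin{itemize}
\item Method~1 has $\FDR\le\pi_0\alpha+\Delta$. It has $\FDR\le\pi_0\alpha$, for every $\nu$, if $S$ is replaced by $S^\circ$ or by any vector of $e$-values independent of $(B,\hat\sigma)$.
\item Method~2 has $\FDR\le\alpha+\Delta$.
\item Method~3 has $\FDR\le\alpha+\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{proposition}\label{prop:ext}
Under \eqref{eq:model}, the three bounds involving $\Delta$ extend as follows.
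\begin{itemize}
\item[(a)] If $\hat\sigma_X$ is used in place of $\hat\sigma$, they hold with $\Delta$ replaced by $o(1)$ as $\nu\to\infty$ with $m$ fixed.
\item[(b)] With $\hat\sigma$, they hold with $\Delta$ replaced by $\{3+\log(2m^2\nu)\}/\sqrt{2\nu}$. Asymptotic control thus persists whenever $\log m=o(\sqrt\nu)$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~B.
\end{proof}

\textbf{Remark 1.} If $\sigma$ is known and normal $p$-values are used, Lemma~\ref{lem:indep} applies directly and there is no error term.

\textbf{Remark 2.} Two observations keep the proof short. First, only the null second-stage $p$-values need to be decoupled from $\hat\sigma$. The weights remain exact $e$-values, so they need no approximation and $g$ needs no regularity. Second, once $Q+B_j^2$ is fixed, $\hat\sigma$ is an increasing function of $P_j^{(2)}$, and this replaces total positivity. The latter conditioning is the one Fithian and Lei \cite{FL22} use for $t$-statistics. Weights built from a sum of squares that is independent of the null $t$-statistic appear in \cite{WKF04,IWR24}; see also \cite{SJ26} for data-driven weights in the linear model.

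\section{Failure of finite-sample control}

\textbf{The gap:} Let $F(\cdot\mid\hat\sigma)$ be the conditional distribution function of a null $p$-value. The proof in \cite{BR26} holds $S_j$ fixed and evaluates the mean of $F(S_j\alpha r/m\mid\hat\sigma)$ as $S_j\alpha r/m$. This treats $\hat\sigma$ as independent of $S$, although $S$ is computed from $\hat\sigma$. A small value of $\hat\sigma$ makes both stages look significant at once.

\begin{proposition}\label{prop:false}
Consider Method~1 with the original weights $S$.
\begin{itemize}
\item[(a)] Use $\hat\sigma$ and $g_1$. For every design with $n>2m$ and every $\alpha\in(0,1)$, some $\beta$ gives $\FDR>\pi_0\alpha$.
\item[(b)] Use $\hat\sigma_X$. Let $m=1$ and $\beta=0$, and let $X,\tilde X$ be the first two coordinate vectors. With $g_1$ and any $n\ge4$, $\FDR/\alpha\to\infty$ as $\alpha\to0$. With $g_2$, $\alpha=0.05$ and $n=2$, where \cite{BR26} prescribes $\nu=1$, we have $\FDR>0.057$.
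\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $\beta_1=0$, and let $\mathcal E_k$ be the event that $P_k^{(1)}$ and $P_k^{(2)}$ are both at most $\sqrt\alpha$. The variable $F(\sqrt\alpha\mid\hat\sigma)$ has mean $\sqrt\alpha$ and is strictly decreasing in $\hat\sigma$. By conditional independence,
\[
\Pr(\mathcal E_1)=E\{F(\sqrt\alpha\mid\hat\sigma)^2\}=\alpha+\operatorname{Var}\{F(\sqrt\alpha\mid\hat\sigma)\}>\alpha .
\]
For $k\ge2$, $\Pr(\mathcal E_k)\to1$ as $\beta_k\to\infty$. Hence $\Pr(\bigcap_k\mathcal E_k)>\alpha$ when these coefficients are large. On that event all $m$ hypotheses are rejected, so $\FDR>\alpha/m=\pi_0\alpha$.

(b) Here $A_1,B_1=(Y_1\pm Y_2)/\sqrt2$, and the FDR is the probability of rejection. Put $\ell^2=Y_2^2+\dots+Y_n^2$. Since $|Y_2|\le\ell$ and $\hat\sigma_X\le\ell$, both studentized statistics have absolute value at least $(|Y_1|/\ell-1)/\sqrt2$. Also $\sqrt{n-1}\,Y_1/\ell\sim t_{n-1}$.

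For $g_1$, define $q>0$ by $p_{n-2}(q)=\sqrt\alpha$. As $q\to\infty$,
\[
\FDR\ge\Pr(|Y_1|/\ell\ge1+\sqrt2q)\asymp q^{-(n-1)},\qquad \alpha\asymp q^{-2(n-2)}.
\]
The ratio diverges when $n\ge4$.

For $g_2$ and $n=2$, the event $|Y_1|/\ell\ge11$ has probability $(2/\pi)\arctan(1/11)>0.057$. On it, both $p$-values are below $0.1$, because $p_1(x)\le2/(\pi|x|)$. Moreover $\alpha g_2(0.1)=1-0.1^{1/19}>0.1$, because $0.9^{19}>0.1$. So $H_1$ is rejected.
\end{proof}

\textbf{The Bonferroni--BH procedure:} Part (a) also contradicts the bound $\pi_0\alpha$ for unknown variance in Theorem~1 of the arXiv version of \cite{ST22}. The known-variance results of both papers are unaffected.

\section{Remarks}

By Theorem~\ref{thm:main}, the excess FDR of Method~1 vanishes as $\nu$ grows, so the counterexamples do not conflict with the simulations in \cite{BR26}. When a finite-sample guarantee is needed, \eqref{eq:repair} supplies it without splitting the data.

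Two settings are not covered here, nor by the argument of \cite{BR26}. For $m<n\le2m$, the augmented regression has no residual degrees of freedom, and the constructions of \cite{BC15,ST22} with an estimated variance do not give the conditional independence assumed in \cite{BR26}. We also make no asymptotic claim when $m$ grows faster than Proposition~\ref{prop:ext} allows.

\begin{thebibliography}{99}
\small
\bibitem{BC15} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43:2055--2085, 2015.
\bibitem{BH95} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57:289--300, 1995.
\bibitem{BKY06} Y. Benjamini, A. M. Krieger and D. Yekutieli. Adaptive linear step-up procedures that control the false discovery rate. \emph{Biometrika} 93:491--507, 2006.
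\bibitem{BC23} A. Biswas and G. Chattopadhyay. New results for adaptive false discovery rate control with $p$-value weighting. \emph{Statist. Papers} 64, 2023.
\bibitem{BR26} A. Biswas and A. Ramdas. Improving the adjusted Benjamini--Hochberg method using $e$-values in knockoff-assisted variable selection. arXiv:2602.11610, 2026.
\bibitem{BlR08} G. Blanchard and E. Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.} 2:963--992, 2008.
\bibitem{Cr91} J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575, 1991.
\bibitem{FL22} W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50:3091--3118, 2022.
\bibitem{IWR24} N. Ignatiadis, R. Wang and A. Ramdas. E-values as unnormalized weights in multiple testing. \emph{Biometrika} 111:417--439, 2024.
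\bibitem{IWR26} N. Ignatiadis, R. Wang and A. Ramdas. Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424, version of October 2026.
\bibitem{RBWJ19} A. Ramdas, R. F. Barber, M. J. Wainwright and M. I. Jordan. A unified treatment of multiple testing with prior knowledge using the p-filter. \emph{Ann. Statist.} 47:2790--2821, 2019.
\bibitem{ST22} S. K. Sarkar and C. Y. Tang. Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. \emph{Biometrika} 109:1149--1155, 2022. arXiv:2102.09080.
\bibitem{SJ26} S. Sengupta and L. Janson. Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122, 2026.
\bibitem{STS04} J. D. Storey, J. E. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66:187--205, 2004.
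\bibitem{VW21} V. Vovk and R. Wang. E-values: calibration, combination and applications. \emph{Ann. Statist.} 49:1736--1754, 2021.
\bibitem{WKF04} P. H. Westfall, S. Kropf and L. Finos. Weighted FWE-controlling methods in high-dimensional situations. \emph{IMS Lecture Notes Monogr. Ser.} 47:143--154, 2004.
\bibitem{ZZ24} H. Zhao and H. Zhou. $\tau$-censored weighted Benjamini--Hochberg procedures under independence. \emph{Biometrika} 111:479--496, 2024.
\end{thebibliography}

\section*{Appendix A}

We begin with a bound for one hypothesis and its consequence for independent $p$-values.

\begin{lemma}\label{lem:one}
Let $U\in(0,1]$ satisfy $\Pr(U\le t)\le Kt$ for all $t\ge0$. If $c\ge0$ and $\rho:(0,1]\to\{0,\dots,m\}$ is nonincreasing, then
\[
E\,\frac{\I\{U\le c\rho(U)\}}{\rho(U)\vee1}\le Kc .
\]
\end{lemma}

\begin{proof}
We may assume that $J=\{u:u\le c\rho(u)\}$ is nonempty. Let $r\ge1$ be the least value of $\rho$ on $J$, attained at $u_0\in J$. For $u\in J$, the point $u\vee u_0$ lies in $J$, so $u\le c\rho(u\vee u_0)\le cr$. The integrand is therefore at most $\I(U\le cr)/r$.
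\end{proof}

\begin{lemma}\label{lem:indep}
Suppose that the $P_j^{(2)}$, $j\in\cN$, are independent uniform variables, jointly independent of $(S,(P_k^{(2)})_{k\notin\cN})$, and that $ES_j\le1$ for $j\in\cN$. Then Methods~1, 2 and~3 have FDR at most $\pi_0\alpha$, $\alpha$ and $\alpha$, respectively.
\end{lemma}

\begin{proof}
For a fixed $w\in[0,\infty)^m$ and $j\in\cN$, put
\[
\gamma_j(w)=\frac{(1-\lambda)w_j}{w_j+\sum_{k\in\cN\setminus\{j\}}w_kI_k}.
\]
Since $I_j$ has mean $1-\lambda$ and is independent of the denominator,
\begin{equation}\label{eq:share}
\sum_{j\in\cN}E\gamma_j(w)=\sum_{j\in\cN}E\,\frac{w_jI_j}{\sum_{k\in\cN}w_kI_k}\le1.\tag{A.1}
\end{equation}
For $w=\mathbf 1=(1,\dots,1)$, symmetry gives $E\gamma_j(\mathbf 1)\le1/m_0$.

A null $H_j$ is rejected only if $P_j^{(2)}\le\alpha c_jR$, where for the three methods respectively
\[
c_j=S_j/m,\qquad c_j=S_j\gamma_j(\mathbf 1),\qquad c_j=\gamma_j(W).
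\]
Condition on $S$ and on all $P_k^{(2)}$ with $k\ne j$. This fixes $c_j$. Raising $P_j^{(2)}$ raises no threshold, so by \eqref{eq:R} it cannot raise $R$. Lemma~\ref{lem:one} with $K=1$, summed over $j\in\cN$, gives $\FDR\le\alpha\sum_{j\in\cN}Ec_j$. As $S$ is independent of $(I_k)_{k\in\cN}$, the last sum is at most $\pi_0$, $1$ and $1$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Asymptotic control of Methods~1, 2 and~3.}
Replace the statistics $B_j/\hat\sigma$, $j\in\cN$, by independent $t_\nu$ variables drawn independently of the data, and change nothing else. For $j\in\cN$ we have $A_j/\hat\sigma\sim t_\nu$, so $ES_j=\int_0^1g\le1$. Lemma~\ref{lem:indep} therefore applies after the replacement. It remains to show that the replacement changes the FDR by at most $\Delta$.

Given $\hat\sigma$, $A$ and $(B_k)_{k\notin\cN}$, the original $m_0$ statistics are independent $N(0,\hat\sigma^{-2})$ variables. Since $V/(R\vee1)\in[0,1]$, the FDR changes by at most $m_0E\,\TV\{N(0,\hat\sigma^{-2}),t_\nu\}$, where $\TV$ is total variation distance.

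For $0<a\le b$, the density of $N(0,a^{-2})$ is everywhere at least $a/b$ times that of $N(0,b^{-2})$, so these laws are within $1-a/b$ of each other. Thus $N(0,s^{-2})$ is within $|s-1|$ of $N(0,1)$. The law $t_\nu$ is the mixture of $N(0,\hat\sigma^{-2})$ over $\hat\sigma$, so it is within $E|\hat\sigma-1|$ of $N(0,1)$. By the triangle inequality, the change is at most
\[
2m_0E|\hat\sigma-1|\le2m_0E|\hat\sigma^2-1|\le2m_0\sqrt{2/\nu}=\Delta .
\]

\emph{Finite-sample control of Method~1.}
Use the weights $S^\circ$. Fix $j\in\cN$ and put $L=Q+B_j^2$. The length and direction of a standard normal vector in $\mathbb R^{\nu+1}$ are independent, so $L$ is independent of $B_j/\hat\sigma$. Hence $P_j^{(2)}$ is still uniform given $(L,A,(B_k)_{k\ne j})$. Under this conditioning $S_j^\circ$ is fixed, while
\[
\hat\sigma^2=\frac{L}{\nu+(B_j/\hat\sigma)^2}
\]
is an increasing function of $P_j^{(2)}$. For $k\ne j$, $P_k^{(2)}$ is nondecreasing and $S_k^\circ$ is nonincreasing in $\hat\sigma$. By \eqref{eq:R}, $R$ is a nonincreasing function of $P_j^{(2)}$. Lemma~\ref{lem:one} with $K=1$ and $c=\alpha S_j^\circ/m$ now gives
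\[
\FDR\le\frac{\alpha}{m}\sum_{j\in\cN}ES_j^\circ\le\pi_0\alpha,
\]
because $A_j/\hat\sigma_j\sim t_{\nu+1}$ for $j\in\cN$. For $e$-values independent of $(B,\hat\sigma)$, condition on them in place of $A$. All weights are then fixed, and the same argument applies.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
(a) Write $\hat\sigma_X^2=(Q+M)/d$, where $M\sim\chi^2_m$ is the squared length of the projection of $\varepsilon$ on the part of the column space of $(X,\tilde X)$ orthogonal to $X$. The triple $(A,B,M)$ is independent of $Q$. Given this triple, changing $\hat\sigma$ to $\hat\sigma_X$ changes the FDR by at most the total variation distance between the laws of $Q/\nu$ and $(Q+M)/d$, with $M$ held fixed. The map $v\mapsto\sqrt{\nu/2}\,(v-1)$ sends these variables to
\[
Z_\nu=\frac{Q-\nu}{\sqrt{2\nu}}\qquad\text{and}\qquad\frac{\nu}{d}\Big(Z_\nu+\frac{M+\nu-d}{\sqrt{2\nu}}\Big).
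\]
Since $0\le d-\nu\le2m$, Stirling's formula shows that both densities converge pointwise to the standard normal density. The distance tends to zero by Scheff\'e's lemma, and so does its mean over $M$ by bounded convergence.

\medskip
(b) Let $G(y)=\Pr(\chi_1^2>y)$. Polar coordinates give Craig's formula \cite{Cr91}, $G(y)=E\exp\{-y/(2\cos^2\Theta)\}$ with $\Theta$ a uniform angle. So $G$ is convex, and Jensen's inequality yields both $G(x^2)\le EG(\hat\sigma^2x^2)=p_\nu(x)$ and $G(\theta y)\le G(y)^\theta$ for $0<\theta\le1$.

Condition on $\hat\sigma$ and put $\theta=\min(\hat\sigma^2,1)$. For $t=p_\nu(x)$, a null $p$-value of either stage is at most $t$ with probability
\[
G(\hat\sigma^2x^2)\le G(\theta x^2)\le t^\theta .
\]
Let $\eta\in(0,1)$ and $K=\eta^{\theta-1}$. Replace each null $p$-value $P$, in both stages, by $P\vee\eta$. This alters the input with probability at most $2m\eta^\theta=2m\eta K$.

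The new null $p$-values satisfy the hypothesis of Lemma~\ref{lem:one} with this $K$. Integrating over the level sets of $g$ gives $ES_j\le K$ for $j\in\cN$. Also $EI_j\ge1-\lambda^\theta\ge\theta(1-\lambda)$, so the bound in \eqref{eq:share} becomes $1/\theta$. The null second-stage $p$-values are conditionally i.i.d.\ and independent of the other inputs, so the proof of Lemma~\ref{lem:indep} applies with these three factors. Let $\alpha_0=\pi_0\alpha$ for Method~1 and $\alpha_0=\alpha$ otherwise. The conditional FDR $f$ of the original method then satisfies $f\le(\alpha_0+2m\eta)K^2/\theta$. Since $f\le1$,
\[
f\le f\theta K^{-2}+(1-\theta K^{-2})\le\alpha_0+2m\eta+(1-\theta)\{1+2\log(1/\eta)\}.
\]
Finally, average over $\hat\sigma$ using $E(1-\theta)=\tfrac12E|\hat\sigma^2-1|\le1/\sqrt{2\nu}$, and take $\eta=1/(m\sqrt{2\nu})$.
\end{proof}

\end{document}
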